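## Two-phase limit costs in optimal control and the optimality of the Bergman–Milton bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the isotropic limits of an elliptic control problem with gradient cost in a mixture of two isotropic materials, in dimension $N\ge3$. For every volume fraction, we find the exact range of the limit cost on an explicit interval of values of the homogenized conductivity. On another interval, and for sufficiently small volume fractions, we prove that no microstructure approaches the classical lower bound on the cost. This decides the optimality of the remaining arc of the Bergman–Milton bounds on the complex conductivity. A subarc is attained at every volume fraction, but the whole arc is not attained when one phase is sufficiently dilute.

**Keywords.** Homogenization; optimal control; laminates; Bergman–Milton bounds; compensated integrability.

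### 1. Introduction

Consider a bounded domain $\Omega\subset\mathbb R^N$, $N\ge3$, filled with two isotropic materials. Let $\chi_\varepsilon$ be the characteristic function of the set occupied by the first. Fix positive numbers $a_1\neq a_2$ and $b_1,b_2$, and put

$$A_\varepsilon=(a_1\chi_\varepsilon+a_2(1-\chi_\varepsilon))I,\qquad B_\varepsilon=(b_1\chi_\varepsilon+b_2(1-\chi_\varepsilon))I.$$

Given $f\in L^2(\Omega)$ and $c_0>0$, we minimize, over a nonempty closed convex subset of $L^2(\Omega)$, the functional

$$J_\varepsilon(\theta)=\frac12\int_\Omega B_\varepsilon\nabla u_\varepsilon\cdot\nabla u_\varepsilon\,dx+\frac{c_0}2\int_\Omega\theta^2dx,$$

where $u_\varepsilon\in H_0^1(\Omega)$ solves $-\operatorname{div}(A_\varepsilon\nabla u_\varepsilon)=f+\theta$.

Along a subsequence, the optimal controls converge to that of a problem of the same form with matrices $A_0$ and $B_\#$, where $A_0$ is the $H$-limit of $A_\varepsilon$. This is due to Kesavan and Vanninathan [17] for periodic coefficients and to Kesavan and Saint Jean Paulin [16] in general. Kesavan and Rajesh [14, 15] expressed $B_\#$ through the correctors and gave an iterative formula for it when there are several scales.

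Our question is which limit problems can occur. Let $I_\#$ be the matrix $B_\#$ for $b_1=b_2=1$. By linearity,

$$B_\#=\frac{b_1-b_2}{a_1-a_2}A_0+\frac{a_1b_2-a_2b_1}{a_1-a_2}I_\#, \tag{1.1}$$

so it is enough to study $(A_0,I_\#)$. We consider the isotropic pairs $A_0=aI$, $I_\#=mI$, at a given volume fraction $\rho\in(0,1)$ of the first material.

The possible values of $a$ were found by Hashin and Shtrikman [12]. With $\bar a=\rho a_1+(1-\rho)a_2$, they are

$$a(k)=\bar a-\frac{\rho(1-\rho)(a_1-a_2)^2}{(1-\rho+k)a_1+(N-1+\rho-k)a_2},\qquad 0\le k\le N-1. \tag{1.2}$$

When $a=a(k)$, classical methods give $m_-\le m\le m_+$, where

$$m_-=1+\frac{N(\bar a-a)^2}{\rho(1-\rho)(a_1-a_2)^2},\qquad m_+=m_-+(m_--1)\frac{k(N-1-k)(a_1-a_2)^2}{N(\alpha^2+(N-1)a_1a_2)} \tag{1.3}$$

and $\alpha=\min(a_1,a_2)$. The upper bound is attained by doubly coated spheres. The difficulty is the lower bound, which is the relevant one for minimizing the mean square gradient.

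Design problems with this cost were considered by Tartar [22] and Grabovsky [10]. Related bounds were obtained by Lipton [18] and by Ghosh and Vanninathan [8]. Here one microstructure must be extremal for $N$ independent fields at once. As we shall see, this is equivalent to an older question.

For complex $a_1,a_2$, Bergman [4] and Milton [19] confined the isotropic effective conductivity to a lens bounded by two circular arcs, one of which is (1.2). In three dimensions, Kern, Miller and Milton [13] replaced the other arc by an optimal one. They also found laminates very close to the whole of (1.2), and left its optimality open. To our knowledge, it was known to be attained at only finitely many points for each $\rho$.

We prove two results.

First (Theorem 4.1), both $m_-$ and the point $a(k)$ of the arc are attained by a laminate with finitely many scales whenever

$$\frac{(N-2)(N-1+\rho)}{2(N-1)}\le k\le\min\{N-2,\ (N-1)(1-\rho)\}, \tag{1.4}$$

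or whenever $(1-\rho,N-1-k)$ satisfies this condition. For every $\rho$ this covers an interval of positive length, on which the possible values of $m$ are exactly $[m_-,m_+]$.

Second (Theorem 5.1 and its corollaries), if $N-2<k<N-1$ and $\rho$ is sufficiently small, neither bound can be approached by any microstructure. The loss is of order $\rho$, the same order as $m_--1$. Thus the Bergman–Milton arc is not optimal. An argument for laminates alone would not give this conclusion, since they do not produce all conductivity functions (cf. [5]).

In § 2 we define the class of mixtures, and in § 3 we derive (1.3). The laminates are constructed in § 4. The obstruction is proved in § 5.

### 2. Two-phase mixtures

Let $Y=[0,1]^N$. Functions on $Y$ are extended periodically; $\langle\cdot\rangle$ denotes the mean and $\|\cdot\|_q$ the norm in $L^q(Y)$. Matrices carry the Euclidean norm, and $(\nabla v)_{ij}=\partial_iv_j$.

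Let $\Gamma$ be the orthogonal projection of $L^2(Y)^N$ onto gradients of periodic functions. It annihilates constants and multiplies the Fourier coefficient at $\xi\ne0$ by $\omega\otimes\omega$, where $\omega=\xi/|\xi|$. It is bounded on $L^q$ for $1<q<\infty$. We apply it to matrices column by column. For scalar $g$, the field $\Gamma(gI)$ is symmetric and has trace $g-\langle g\rangle$.

Let $\chi$ be a periodic characteristic function with mean $\rho$, and let $\sigma=a_1\chi+a_2(1-\chi)$. The corrector matrix $P$ is determined by $\Gamma P=P-I$ and $\Gamma(\sigma P)=0$. We have (cf. [14])

$$A_0=\langle\sigma P\rangle=\langle\sigma P^TP\rangle,\qquad I_\#=\langle P^TP\rangle.$$

We use the spectral representation of Bergman [3] and Golden and Papanicolaou [9]. Put $\lambda=a_2/(a_1-a_2)\notin[-1,0]$ and $G=\chi\Gamma\chi$. Then $0\le G\le1$ and

$$P=I-\Gamma(\lambda+G)^{-1}(\chi I). \tag{2.1}$$

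Let $M$ be the symmetric matrix measure on $[0,1]$ for which $Me\cdot e$ is the spectral measure of $G$ at the vector $\chi e$. Then

$$M([0,1])=\rho I,\qquad\int\mu\,d\operatorname{tr}M(\mu)=\rho(1-\rho), \tag{2.2}$$

$$A_0=\bar aI-(a_1-a_2)\int\frac{\mu\,dM}{\lambda+\mu},\qquad I_\#=I+\int\frac{\mu\,dM}{(\lambda+\mu)^2}. \tag{2.3}$$

**DEFINITION 2.1**

A *mixture* is a weak* limit of such measures. Its volume fraction and its matrices $A_0,I_\#,B_\#$ are defined by (2.2), (2.3) and (1.1). If $0<\rho<1$, we associate with it the probability measure

$$d\pi=\frac{\mu\,d\operatorname{tr}M}{\rho(1-\rho)}.\qquad\square$$

The mixtures form a compact set. The following standard localization result shows that periodicity is no restriction.

**Theorem 2.1.** *Let $\chi_\varepsilon$ be any sequence of characteristic functions on $\Omega$. There is a subsequence for which, at almost every $x$, the limit volume fraction and the matrices $A_0(x),B_\#(x)$ are those of a mixture. Every mixture arises in this way.*

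*Proof.* Choose a subsequence such that $\chi_\varepsilon$ converges weakly* and $A_\varepsilon$ $H$-converges for all rational $(a_1,a_2)$. By continuity, it then $H$-converges for all positive pairs.

By [1, Theorem 1.3.23], $A_0(x)$ is, for almost every $x$, the limit of the periodic homogenized matrices of $y\mapsto A_\varepsilon(x+hy)$, as $\varepsilon\to0$ and then $h\to0$ along a sequence. These cells do not depend on $(a_1,a_2)$, and their volume fractions converge at Lebesgue points. A diagonal argument gives one mixture representing $A_0(x)$ for all pairs.

By [15], $B_\#$ is the weak limit of $P_\varepsilon^TB_\varepsilon P_\varepsilon$, where $P_\varepsilon$ are the correctors. Local lower semicontinuity of the energy under $H$-convergence gives

$$A_0(a_1+tb_1,a_2+tb_2)\le A_0(a_1,a_2)+tB_\#$$

for small $t$ of either sign. Hence $B_\#$ is the derivative of the left side at $t=0$. Differentiating (2.3) gives (1.1).

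The converse follows from periodic homogenization and a diagonal argument. $\square$

*Remark 2.1.* Two mixtures may be arranged in fine layers perpendicular to a coordinate vector $e_l$. By reiterated homogenization and Theorem 2.1, the result is again a mixture. We use two consequences of the layering formula (cf. [1]).

(1) If both matrices $A_0$ are diagonal, so is the new one. Its $l$th entry is the weighted harmonic mean of the given entries, and the others are the weighted arithmetic means.

(2) If the two matrices $A_0$ coincide at a given $(a_1,a_2)$, the layering has trivial corrector. Then $A_0$ is unchanged, and its derivative $I_\#$ is averaged. $\square$

### 3. Bounds on the limit cost

The estimates of this section are infinitesimal forms of the bounds in [4, 19] and [13]. The quadratic inequalities are of the kind used in [2]. We include proofs because we need the cases of equality. From now on we write

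$$s=\frac{1+k-\rho}{N}. \tag{3.1}$$

**Theorem 3.1.** *For a mixture with $0<\rho<1$, let $a=\operatorname{tr}A_0/N$ and $m=\operatorname{tr}I_\#/N$. Then $a=a(k)$ for a unique $k\in[0,N-1]$, we have $m\le m_+$, and*

$$m-m_-=\frac{\rho(1-\rho)}N\int\Big(\frac1{\lambda+\mu}-\frac1{\lambda+s}\Big)^2d\pi(\mu). \tag{3.2}$$

*Proof.* There is a unique $s\in[0,1]$ such that

$$t:=\int\frac{d\pi}{\lambda+\mu}=\frac1{\lambda+s}.$$

Define $k$ by (3.1) and put $X=\rho(1-\rho)t^2$. Formula (2.3) gives $a=a(k)$ and $m_-=1+X/N$, and hence (3.2).

By continuity, it suffices to prove the remaining assertions for a periodic cell. Let $\tau=N-t(\chi-\rho)$. On each phase, $\tau$ equals the average of $\operatorname{tr}P$ over that phase. Denote antisymmetric parts by a superscript $a$, and put $Q=\sigma P$.

The nonconstant Fourier coefficients of $P$ have the form $\omega\otimes v$, and those of $Q$ satisfy $\omega^T\hat Q=0$. Since $N\ge3$, it follows that

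$$|\hat P|^2=|\operatorname{tr}\hat P|^2+2|\hat P^a|^2,\qquad (N-1)|\hat Q|^2\ge|\operatorname{tr}\hat Q|^2+2|\hat Q^a|^2. \tag{3.3}$$

The variance of $\tau$ is $X$. Thus the first relation gives

$$w:=N(m-m_-)=\|\operatorname{tr}P-\tau\|_2^2+2\|P^a\|_2^2.$$

Let $\gamma=ka_1+(N-1-k)a_2$. The two values of $\sigma\tau$ differ by $t\gamma$, so the second relation gives

$$(N-1)\|Q-A_0\|_2^2\ge\gamma^2X+\alpha^2w. \tag{3.4}$$

On the other hand, $\sigma^2=(a_1+a_2)\sigma-a_1a_2$ and $|A_0|^2\ge Na^2$. Therefore

$$\|Q-A_0\|_2^2\le N(a_1-a)(a-a_2)-a_1a_2(X+w). \tag{3.5}$$

We also have $a-a_2=\rho t(\gamma+a_2)/N$ and $a_1-a=(1-\rho)t(\gamma+a_1)/N$. Substituting these in (3.5) and comparing with (3.4), we obtain

$$(\alpha^2+(N-1)a_1a_2)\,w\le\frac XN\,k(N-1-k)(a_1-a_2)^2.$$

This is $m\le m_+$. Since $w\ge0$, it also gives $0\le k\le N-1$. $\square$

**COROLLARY 3.1**

*Let $0<\rho<1$ and $0\le k\le N-1$. The numbers $m$ for which a mixture of volume fraction $\rho$ has $A_0=a(k)I$ and $I_\#=mI$ form an interval $[m_*,m_+]$, with $m_*\ge m_-$.*

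*Proof.* The set is compact, and it is convex by Remark 2.1(2). We show that it contains $m_+$.

Assume $a_1<a_2$. Take a ball whose core and outer shell consist of phase 1, in total proportion $\rho$, and whose middle shell consists of phase 2. Fill $Y$, up to a null set, with disjoint scaled copies of it. As in [12], $A_0$ is scalar for all conductivities, and so $I_\#$ is scalar too.

In each ball, with the origin at its centre, $P=\nabla(h(|y|)y)$. Here $h(r)=c+c'r^{-N}$ in each of the three regions. Thus $P$ is symmetric and its trace is constant on phase 2.

The field $Q-aI$, restricted to one ball and extended by zero, is divergence free and equivariant under orthogonal maps. Its Fourier transform is therefore a scalar multiple of $I-\omega\otimes\omega$. Hence equality holds in (3.3)–(3.5).

As phase 1 is transferred from the core to the outer shell, $a$ passes continuously from $a(0)$ to $a(N-1)$. $\square$

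By (3.2), a mixture attains $m_-$ exactly when $\pi$ is the Dirac mass at $s$. This condition does not involve the conductivities.

### 4. Attainment of the lower bound

Fix $k$. We consider mixtures for which each diagonal entry of $A_0$ has at most one pole, and keep track of these poles during lamination.

**DEFINITION 4.1**

A triple $(r,u,q)\in[0,1]\times[0,1]^N\times\mathbb R^N$ with

$$r+\sum_ju_j=1+k,\qquad\sum_jq_j=kr \tag{4.1}$$

is *realizable* if some laminate of finite rank and volume fraction $r$ has, for all positive $a_1\ne a_2$, a diagonal matrix $A_0$ with entries

$$(A_0)_{jj}=a_2+(a_1-a_2)\frac{\lambda r+q_j}{\lambda+u_j}.\qquad\square \tag{4.2}$$

Subject to (4.1), pure phase 1 realizes every $(1,u,u)$, and pure phase 2 realizes every $(0,u,0)$. Realizability is preserved by permutations of the coordinates.

**Lemma 4.1.** *Suppose two realizable triples have the same $q_l$, and the same $u_j$ for all $j\ne l$. Then their convex combinations are realizable.*

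*Proof.* Laminate in the direction $e_l$. For $j\ne l$, the denominator in (4.2) is common to both triples and the numerator is affine. The remaining entry is

$$(A_0)_{ll}=(a_1-a_2)\frac{\lambda^2+\lambda(u_l+r)+q_l}{\lambda+u_l}.$$

By (4.1), its numerator is common to both triples. Its reciprocal is therefore affine along the segment joining them. The result follows from Remark 2.1(1). $\square$

**Theorem 4.1.** *Let $N\ge3$ and $0<\rho<1$. Suppose that $(\rho,k)$ or $(1-\rho,N-1-k)$ satisfies (1.4). Then there is a laminate of finite rank and volume fraction $\rho$ such that*

$$A_0=a(k)I,\qquad I_\#=m_-I$$

*for all positive $a_1\ne a_2$. Consequently, the isotropic pairs $(A_0,I_\#)$ with this volume fraction and $A_0=a(k)I$ are exactly those with $m_-\le m\le m_+$.*

*Proof.* Exchanging the phases replaces $(\rho,k)$ by $(1-\rho,N-1-k)$, so we may assume (1.4). Put $\kappa=k/(N-2)\in(0,1]$. Then

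$$1-\kappa\le s,\qquad\frac k{N-1}\le s\le\kappa. \tag{4.3}$$

Indeed, the first inequality is the lower bound in (1.4), and the second is $k\le(N-1)(1-\rho)$. The third is $2k\ge(N-2)(1-\rho)$, which follows from the first.

*Step 1.* Consider the simplex of points $z\in\mathbb R^{N-1}$ with $z_j\ge0$ and $Z:=\sum z_j\le\kappa$. Associate with $z$ the triple

$$r=Z,\qquad u_j=\kappa-z_j,\quad q_j=\kappa(Z-z_j)\quad(j<N),\qquad u_N=1-\kappa,\quad q_N=0. \tag{4.4}$$

It satisfies (4.1). We claim that it is realizable.

For $z=0$ it is realized by phase 2. If $Z=\kappa$, put $v=(\kappa-z_j)_{j<N}$, so that $\sum v_j=k$. Take phase 1 with $u=(v,0)$ and phase 2 with $u=(v,1)$, in proportions $\kappa$ and $1-\kappa$. Lemma 4.1 with $l=N$ gives (4.4).

The triple (4.4) is affine in $z$. A change of $z_l$ alone affects neither $q_l$ nor any $u_j$ with $j\ne l$. Any point with $z_l>0$ lies on a segment parallel to $e_l$ joining the face $z_l=0$ to the face $Z=\kappa$. The claim follows from Lemma 4.1, by induction on the number of nonzero coordinates of $z$.

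*Step 2.* By (4.3), we may choose $z_j=\kappa-s$ for all $j<N$. This gives $u=(s,\dots,s,1-\kappa)$. Phase 2 realizes the triple with $u=(s,\dots,s,s+\rho)$, because $s+\rho=1+k-(N-1)s\le1$.

Both triples have $q_N=0$, and $1-\kappa\le s<s+\rho$. Lemma 4.1 therefore gives a realizable triple with $u=(s,\dots,s)$. By (4.1), it has

$$r=\rho,\qquad q=\frac{k\rho}{N-1}(1,\dots,1,0).$$

*Step 3.* We make the material isotropic by Schulgasser's method [20]. Laminate it with a copy in which two coordinates $i,j$ have been exchanged, using a third coordinate as the direction of lamination. By Lemma 4.1, this replaces $(q_i,q_j)$ by any convex combination of $(q_i,q_j)$ and $(q_j,q_i)$.

For $j=1,\dots,N-1$ in turn, lower $q_j$ to $k\rho/N$ and transfer the excess to $q_N$. This is allowed, since $q_N$ never exceeds $k\rho/N$. At the end, all the $q_j$ equal $k\rho/N$, and (4.2) becomes

$$A_0=\Big(\bar a-\frac{\rho(1-\rho)(a_1-a_2)}{N(\lambda+s)}\Big)I=a(k)I.$$

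This holds for all conductivities. By (2.3) and uniqueness of the Stieltjes transform,

$$\mu\,dM=\frac{\rho(1-\rho)}N\,\delta_s\,I.$$

Hence $I_\#=m_-I$. The last assertion follows from Corollary 3.1. $\square$

*Remark 4.1.* (1) For $\rho\le1/2$, the left side of (1.4) is smaller than both $N-2$ and $(N-1)/2$. Exchanging phases if necessary, we see that the theorem covers an interval of positive length for every $\rho$.

(2) Let $N=3$. The theorem covers $(2+\rho)/4\le k\le1$ when $\rho\le1/2$, and $5/8\le k\le11/8$ when $\rho=1/2$. $\square$

### 5. Failure of the lower bound

For small $\rho$, the preceding construction stops at $k=N-2$. We now show that every microstructure meets the same obstruction. Neither isotropy nor regularity is assumed.

**Theorem 5.1.** *Let $N\ge3$ and let $\mathcal K$ be a compact subset of $(N-2,N-1)$. There is $c=c(N,\mathcal K)>0$ such that every mixture with $0<\rho<c$ satisfies*

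$$\int\Big(\mu-\frac{1+k-\rho}N\Big)^2d\pi(\mu)\ge c\qquad\text{for all }k\in\mathcal K. \tag{5.1}$$

If (5.1) fails, there is a symmetric matrix field that is almost divergence free and is supported on a small set. We shall show that its local averages are, up to a small error, uniformly positive definite. Such fields cannot concentrate. This last principle is that of Serre [21] and Guerra, Raiţă and Schrecker [11]; see also De Philippis and Rindler [7].

We begin with two preliminary estimates.

**Lemma 5.1.** *For every $\tau>0$ there is $C_\tau>0$ such that*

$$|H|^2\ge\Big(\frac{N-1-(\omega\cdot e)^2}{(N-1)(N-2)}-\tau\Big)|\operatorname{tr}H|^2-C_\tau\big(|He|^2+|H\omega|^2\big)$$

*for all complex $N\times N$ matrices $H$ and real unit vectors $e,\omega$.*

*Proof.* By homogeneity and compactness, it suffices to check strict inequality when $|H|=1$ and $He=H\omega=0$. The rank of $H$ is then at most $N-1$, and at most $N-2$ unless $\omega=\pm e$. Now use $|\operatorname{tr}H|^2\le(\operatorname{rank}H)|H|^2$. $\square$

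The next lemma is a periodic version of an estimate of the type proved in [11]. We fix $p=(N+1)/N\in(1,2)$.

**Lemma 5.2.** *Let $0<\eta<1/N$. If $K\in L^2(Y)$ is a positive semidefinite symmetric matrix field with $K\ge\eta(\operatorname{tr}K)I$ almost everywhere, then*

$$\|\operatorname{tr}K\|_p\le C(N,\eta)\big(\|\Gamma K\|_p+\|K\|_1\big).$$

*Proof.* The operator

$$\mathcal P(H)=\min\{Q:H\ ;\ Q=Q^T\ge\eta I,\ \operatorname{tr}Q=1\}$$

is concave and uniformly elliptic. Take an open ball $B$ containing $Y$. For smooth periodic $h\ge0$, solve $\mathcal P(D^2\Phi)=h$ in $2B$ with $\Phi=0$ on the boundary. The Alexandrov–Bakelman–Pucci estimate and Caffarelli's interior $W^{2,q}$ estimate for $q>N$ (cf. [6, Chapters 3, 7 and 9]) give

$$\|\Phi\|_{W^{2,N+1}(B)}+\|\nabla\Phi\|_{L^\infty(B)}\le C\|h\|_{N+1}.$$

By the definition of $\mathcal P$, we have $h\operatorname{tr}K\le K:D^2\Phi$. Take $0\le\zeta\in C_c^\infty(B)$ with $\zeta=1$ on $Y$. Since $K-\Gamma K$ is divergence free,

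$$\langle h\operatorname{tr}K\rangle\le\int\zeta K:D^2\Phi=\int\Gamma K:\nabla(\zeta\nabla\Phi)-\int K\nabla\zeta\cdot\nabla\Phi.$$

The right side is at most $C(\|\Gamma K\|_p+\|K\|_1)\|h\|_{N+1}$. The lemma follows by duality. $\square$

Suppose now that Theorem 5.1 is false. By Definition 2.1, there is a sequence of periodic functions $\chi$, and of numbers $k$, along which

$$\rho\to0,\qquad k\to k_0\in(N-2,N-1),\qquad\int(\mu-s)^2d\pi\to0.$$

We suppress the index of the sequence. Set

$$F=(s-G)(\chi I)=\chi\big(sI-\Gamma(\chi I)\big).$$

This field is symmetric and vanishes outside phase 1. By (3.1) and the spectral theorem,

$$\operatorname{tr}F=k\chi,\qquad\|F\|_2^2\le N\rho,\qquad\|F\|_1\le\sqrt N\rho, \tag{5.2}$$

$$D:=\|\Gamma F\|_2^2=\rho(1-\rho)\int(\mu-s)^2d\pi=o(\rho). \tag{5.3}$$

We average $F$ on a scale that depends on the point, chosen so that phase 1 is still dilute. Put $\Lambda=(\rho+D/\rho)^{1/2}$. Then

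$$\Lambda\to0,\qquad\rho=o(\Lambda),\qquad D=o(\Lambda\rho). \tag{5.4}$$

Let $\mathcal M$ be the Hardy–Littlewood maximal operator and let $O=\{\mathcal M\chi>\Lambda\}$. This periodic open set contains almost all of phase 1, and

$$|O\cap Y|\le C\rho/\Lambda. \tag{5.5}$$

In particular, we may assume that its complement is nonempty.

Fix $0<\delta<1/(4N)$, to be chosen at the end, and put $d(y)=\operatorname{dist}(y,O^c)$ and $r=\delta d$. Let $\psi\ge0$ be a smooth function of integral one, supported in the unit ball, and let $\psi_r=r^{-N}\psi(\cdot/r)$. For $g$ vanishing outside $O$, and for any $h$, define

$$Sg(x)=\int_O\psi_{r(y)}(x-y)g(y)\,dy,\qquad S^*h(y)=\int h(y+r(y)z)\psi(z)\,dz.$$

Then $\langle hSg\rangle=\langle gS^*h\rangle$. In particular $S$ preserves the mean. Also, $Sg$ vanishes outside $O$.

The ball $B(x,d(x))$ lies in a ball of twice the radius centred outside $O$. Hence the integral of $\chi$ over it is at most $C\Lambda d(x)^N$. If $|x-y|<r(y)$, then $y$ belongs to this ball and $d(y)$ is comparable to $d(x)$. Therefore $S\chi\le C_\delta\Lambda$. The Cauchy–Schwarz inequality and duality now give

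$$\|S(\chi g)\|_2+\|\chi S^*g\|_2\le C_\delta\Lambda^{1/2}\|g\|_2. \tag{5.6}$$

All limits below are taken with $\delta$ fixed. The next lemma allows us to localize Fourier inequalities on the variable scale $r$.

**Lemma 5.3.** *Let $h$ be periodic and measurable with $0\le h\le1$, and put $\phi=(S^*h)^{1/2}$. Then*

$$\|\Gamma(\phi\chi g)-\phi\Gamma(\chi g)\|_2\le o(1)\|\chi g\|_2,$$

*uniformly in $h$ and in the vector field $g$.*

*Proof.* The function $r$ is Lipschitz. Thus, for $|x-y|<r(y)$, the averaging kernels defining $S^*h(x)$ and $S^*h(y)$ differ in $L^1$ by at most $C|x-y|/r(y)$. It follows that

$$|\phi(x)-\phi(y)|\le C\min\{1,(|x-y|/r(y))^{1/2}\}\qquad(y\in O). \tag{5.7}$$

Let $T$ be an entry of $\Gamma$. On functions supported in phase 1, write $T=TS+T(1-S)$. By (5.6), the commutator of $TS$ with $\phi$ has norm $O(\Lambda^{1/2})$.

In the rest of the proof, distances are measured on the torus. The kernel of $T$ and its gradient are bounded by $C|z|^{-N}$ and $C|z|^{-N-1}$ respectively. Its convolution with $\psi_r$ is bounded by $Cr^{-N}$. Hence, off the diagonal, the kernel of $T(1-S)$ is bounded by

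$$C|x-y|^{-N}\min\{1,r(y)/|x-y|\}.$$

By density, we may assume that $r$ is bounded below on the support of $g$. By (5.7), the commutator of $T(1-S)$ with $\phi$ is then an integral operator whose kernel is dominated by a constant times

$$L(x,y)=|x-y|^{-N}\min\Big\{\Big(\frac{|x-y|}{r(y)}\Big)^{1/2},\frac{r(y)}{|x-y|}\Big\}.$$

We estimate its adjoint. Let $v\ge0$ and $0<\tau<1$, and decompose $\int L(x,y)v(x)\,dx$ over dyadic annuli. The region $|x-y|<\tau r(y)$ contributes at most $C\tau^{1/2}\mathcal Mv(y)$. The rest contributes at most $C_\tau\mathcal Mv(y')$, for every $y'\in B(y,r(y))$. Averaging over $y'$ gives

$$\int L(x,y)v(x)\,dx\le C\tau^{1/2}\mathcal Mv(y)+C_\tau S^*(\mathcal Mv)(y).$$

Multiply by $\chi(y)$, and use (5.6) and the maximal theorem. The norm of the commutator is at most $C\tau^{1/2}+C_{\tau,\delta}\Lambda^{1/2}$. Let $\Lambda\to0$ and then $\tau\to0$. $\square$

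The condition $N-2<k_0<N-1$ enters only in the following lemma.

**Lemma 5.4.** *There is $\eta\in(0,1)$, depending only on $N$ and $k_0$, with the following property. If $\beta\ge0$ is the negative part of the least eigenvalue of $SF-\eta(S\chi)I$, then $\|\beta\|_1=o(\rho)$. Moreover,*

$$\big\|S(|F|^2)-ks\,S\chi\big\|_1=o(\rho). \tag{5.8}$$

*Proof.* Take $h,\phi$ as in Lemma 5.3, and put $g=\phi\chi$ and $K=\phi F$. Then $\operatorname{tr}K=kg$. By that lemma, (5.2) and (5.3),

$$\|\Gamma K\|_2=o(\rho^{1/2}),\qquad\big\|K-\chi\big(sgI-\Gamma(gI)\big)\big\|_2=o(\rho^{1/2}). \tag{5.9}$$

These errors, and those below, are uniform in $h$.

Fix a unit vector $e$ and let $\ell=\langle g\,Ke\cdot e\rangle$. Pair the second relation in (5.9) successively with $K$, with $(Ke)\otimes e$ and with $g\,e\otimes e$. All three are supported in phase 1. Using the first relation and the self-adjointness of $\Gamma$, we obtain

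$$\|K\|_2^2=ks\|g\|_2^2+o(\rho), \tag{5.10}$$

$$\|Ke\|_2^2=s\ell+o(\rho), \tag{5.11}$$

$$\sum_{\xi\ne0}(\omega\cdot e)^2|\hat g(\xi)|^2=s\|g\|_2^2-\ell+o(\rho). \tag{5.12}$$

Since $\phi^2=S^*h$, we have

$$\|K\|_2^2=\langle hS(|F|^2)\rangle,\qquad\|g\|_2^2=\langle hS\chi\rangle,\qquad\ell=\langle h\,(SF)e\cdot e\rangle.$$

As $h$ is arbitrary, (5.10) proves (5.8).

By (5.11), $\ell\ge-o(\rho)$. So the left side of (5.12) is at most $s\|g\|_2^2+o(\rho)$. Also $|\hat g(0)|^2\le\rho^2$, and the symmetry of $K$ gives

$$\sum_{\xi\ne0}|\hat K(\xi)\omega|^2=\|\Gamma K\|_2^2=o(\rho).$$

Apply Lemma 5.1 to $\hat K(\xi)$ and sum over $\xi\ne0$. With (5.10) and (5.11), this yields

$$C_\tau s\,\ell\ge\Big(\frac{k^2(N-1-s)}{(N-1)(N-2)}-ks-\tau k^2\Big)\|g\|_2^2-o(\rho).$$

Since $s\to(1+k_0)/N$, the expression in parentheses tends to

$$\frac{k_0(k_0-N+2)(N-1-k_0)}{N(N-1)(N-2)}-\tau k_0^2.$$

This is positive for small $\tau$. Hence $\ell\ge\eta\|g\|_2^2-o(\rho)$ for some $\eta=\eta(N,k_0)\in(0,1)$.

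Take for $h$ the characteristic function of the set where $(SF)e\cdot e<\eta S\chi$. We get

$$\big\|\big((SF)e\cdot e-\eta S\chi\big)^-\big\|_1=o(\rho).$$

Apply this to each vector of a finite $\tau'$-net of the unit sphere. Since $\|SF\|_1=O(\rho)$, it follows that $\|\beta\|_1\le o(\rho)+C\tau'\rho$. The number $\tau'>0$ is arbitrary. $\square$

*Proof of Theorem 5.1.* Put $\nu_q=\Lambda(\rho/\Lambda)^{1/q}$, so that $\nu_1=\rho$ and $\nu_2=(\Lambda\rho)^{1/2}$. By (5.2), (5.6) and interpolation,

$$\|S\chi\|_q+\|S|F|\|_q=O(\nu_q)\qquad(1\le q\le2). \tag{5.13}$$

The function $S\chi$ has mean $\rho$ and vanishes outside $O$. So (5.5) and Hölder's inequality give

$$\|S\chi\|_p\ge c_N\nu_p. \tag{5.14}$$

We shall contradict this lower bound.

Since $|F|\le\chi+|F|^2$ and $ks\le N$, (5.8) shows that $(S|F|-(N+1)S\chi)^+$ is $o(\nu_1)$ in $L^1$. The same holds for $\beta$. Both functions are $O(\nu_2)$ in $L^2$. Interpolating, we obtain

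$$\|\beta\|_p=o(\nu_p),\qquad\|S|F|\|_p\le(N+1)\|S\chi\|_p+o(\nu_p). \tag{5.15}$$

Next we estimate $\Gamma SF$. As in de Rham's regularization of currents, put

$$\tilde F(x)=\int_O\psi_{r(y)}(x-y)\Big(I+\frac{x-y}{r(y)}\otimes\nabla r(y)\Big)F(y)\,dy.$$

Then $|\tilde F-SF|\le\delta S|F|$. For a smooth periodic vector field $v$, the chain rule gives

$$\langle\tilde F:\nabla v\rangle=\langle F:\nabla S^*v\rangle=\langle\Gamma F:\nabla S^*v\rangle.$$

The maps $y\mapsto y+r(y)z$, $|z|\le1$, are uniformly bi-Lipschitz on the torus. Hence $\|\nabla S^*v\|_2\le C\|\nabla v\|_2$, and by (5.4),

$$\|\Gamma\tilde F\|_2\le CD^{1/2}=o(\nu_2).$$

For a fixed $q\in(1,p)$, (5.13) gives $\|\Gamma\tilde F\|_q=O(\nu_q)$. By interpolation, $\|\Gamma\tilde F\|_p=o(\nu_p)$. Together with (5.15), this gives

$$\|\Gamma SF\|_p\le C_N\delta\|S\chi\|_p+o(\nu_p). \tag{5.16}$$

Finally, let $K=SF+2\beta I$. Then

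$$K\ge(\eta S\chi+\beta)I,\qquad\operatorname{tr}K=kS\chi+2N\beta,$$

so Lemma 5.2 applies with $\eta/(2N)$ in place of $\eta$. By (5.4), $\|K\|_1=O(\rho)=o(\nu_p)$. Using (5.15) and (5.16), we conclude that

$$k\|S\chi\|_p\le C(N,k_0)\,\delta\,\|S\chi\|_p+o(\nu_p).$$

The constant does not depend on $\delta$. Choose $\delta$ so that $C(N,k_0)\delta\le1/2$. Since $k>1$, it follows that $\|S\chi\|_p=o(\nu_p)$. This contradicts (5.14). $\square$

**COROLLARY 5.1**

*Let $\mathcal K$ and $c$ be as in Theorem 5.1. For $k\in\mathcal K$, $0<\rho<c$ and all positive $a_1\ne a_2$,*

$$m_*\ge m_-+\frac{c\,\rho(1-\rho)}{N(1+|\lambda|)^4}.$$

*Proof.* Combine (3.2) and (5.1). $\square$

When $a_1/a_2$ is not real, (2.1) still solves the cell problem, and the first formula in (2.3) gives the effective complex conductivity. The points (1.2) then form the Bergman–Milton arc.

**COROLLARY 5.2**

*Let $N\ge3$ and $a_1/a_2\in\mathbb C\setminus\mathbb R$.*

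*(a) Under the hypothesis of Theorem 4.1, the point $a(k)$ of the arc is attained by an isotropic laminate of finite rank.*

*(b) If $k\in\mathcal K$ and $0<\rho<c$, with $\mathcal K,c$ as in Theorem 5.1, then every mixture of volume fraction $\rho$ satisfies*

$$\Big|\frac1N\operatorname{tr}A_0-a(k)\Big|\ge\frac{c\,\rho(1-\rho)\,|a_1-a_2|\,|\operatorname{Im}\lambda|}{N(1+|\lambda|)^4}.$$

*Proof.* Part (a) follows from the measure $M$ found in Theorem 4.1. For (b), formula (2.3) gives

$$a(k)-\frac1N\operatorname{tr}A_0=\frac{\rho(1-\rho)(a_1-a_2)}{N(\lambda+s)^2}\int\Big(s-\mu+\frac{(s-\mu)^2}{\lambda+\mu}\Big)d\pi(\mu).$$

The imaginary part of the integrand is $-(s-\mu)^2\operatorname{Im}\lambda/|\lambda+\mu|^2$, which has a fixed sign. Now apply (5.1). $\square$

*Remark 5.1.* (1) The interval $(N-2,N-1)$ cannot be enlarged. Its left end is attained for $\rho\le1/(N-1)$ by Theorem 4.1, and its right end is attained by coated spheres.

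(2) Exchanging the phases gives the corresponding failure for $0<k<1$ and $\rho$ near $1$.

(3) The constant $c$ is not explicit, and we have not computed $m_*$ where it exceeds $m_-$. We also do not classify the remaining pairs $(\rho,k)$. For $N=3$ and fixed $k$, as $\rho\to0$, the only range left undecided is $0<k\le1/2$. $\square$
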